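# Strict Local Minimizers of the Spectral Abscissa on a Generic Translate of Any Subspace Are Nondegenerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke, Lewis, and Overton studied the minimization of the spectral abscissa over an affine set $A+L$ of complex matrices. They proved that the active Jordan structure of a critical point survives small perturbations, provided four nondegeneracy conditions hold. We show that, for every fixed subspace $L$ of real or complex matrices and generic $A$, all four conditions hold at every strict local minimizer. In particular, each active eigenvalue has a single Jordan block, and this structure persists. A version allowing manifolds of solutions holds on a dense subset of all local minimizers. For static output feedback $A+BKC$, with $B$ injective, $C$ surjective, $CB$ of full rank, and $A$ generic, every local minimizer is nondegenerate and there is at most one optimal gain.

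*AMS classification:* Primary: 15A21, 90C31, 93B52; Secondary: 14P10, 49J52.

*Key words and phrases:* Spectral abscissa, Jordan form, Genericity, Strict complementarity, Output feedback.

## 1. Introduction

The asymptotic decay rate of the system $\dot u=Xu$ is governed by the *spectral abscissa* $\alpha(X)$, the largest real part of an eigenvalue of $X$. Choosing a feedback gain $K$ to make $A+BKC$ as stable as possible is therefore an instance of the problem

$$\inf_{A+L}\alpha, \tag{1.1}$$

where $L=R(\Phi)$ is the range of an injective real-linear map $\Phi$ from a Euclidean space into the square matrices. Solutions often have multiple eigenvalues. Burke, Lewis, and Overton [**6**, Theorem 4.1] showed that the multiplicities persist under perturbation, if the solution satisfies four nondegeneracy conditions. Our purpose is to remove those hypotheses: whatever the subspace $L$, for almost every $A$ they hold at all strict local minimizers.

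Let $\mathbf F$ be $\mathbf R$ or $\mathbf C$, and let $\mathbf M$ be the real vector space of $n$-by-$n$ matrices over $\mathbf F$, with the Frobenius norm. Gradients and the symbol $\perp$ refer to the nondegenerate symmetric pairing $\langle Z,X\rangle=\operatorname{Re}\operatorname{tr}(ZX)$. We write $[Q,X]=QX-XQ$. "Analytic" means real analytic. A property is *generic* if it holds outside a closed semialgebraic set of positive codimension, and hence on a dense open set of full measure.

An eigenvalue of $X$ is *active* if its real part is $\alpha(X)$. We denote the distinct active eigenvalues, ordered by imaginary part, by $\lambda_1,\dots,\lambda_p$. Their algebraic multiplicities are $m_j$ and their spectral projectors are $P_j$. We put

$$P_0=I-\sum_{j=1}^pP_j,\qquad N_j=(X-\lambda_jI)P_j,\qquad N_j^0=P_j .$$

The *active Jordan structure* of $X$ lists the Jordan block sizes of each $\lambda_j$. If each $\lambda_j$ has just one block, $X$ has *nonderogatory spectral abscissa*. In that case the nearby matrices with the same active Jordan structure form the *active manifold* $\mathcal M$.

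A *dual matrix* at $X$ is an element of $\mathbf M$ of the form

$$Z=\sum_{j=1}^p\sum_{q=0}^{m_j-1}\theta_{jq}N_j^q,\qquad \theta_{j0}\in\mathbf R,\qquad \sum_{j=1}^p m_j\theta_{j0}=1. \tag{1.2}$$

The coefficient $\theta_{jq}\in\mathbf C$ is determined by $Z$ whenever $N_j^q\neq0$.

**Definition 1.3.** A matrix $X\in A+L$ is a **nondegenerate critical point** of (1.1) if:

(i) $X$ has nonderogatory spectral abscissa;

(ii) $T_{\mathcal M}(X)+L=\mathbf M$;

(iii) some dual matrix $Z\in L^\perp$ has $\theta_{j0}>0$ for all $j$, and $\operatorname{Re}\theta_{j1}>0$ whenever $m_j>1$;

(iv) on $\mathcal M\cap(A+L)$, the function $\alpha$ grows at least quadratically away from $X$.

For $\mathbf F=\mathbf C$ this is [**6**, Definition 1.3], with (iii) rewritten by means of [**6**, Theorem 3.8]. Our $Z$ is the adjoint of the multiplier used there.

Our main result, Theorem 5.2, says that for every fixed $L$ and generic $A$, over either field, *the strict local minimizers of* (1.1) *are exactly its nondegenerate critical points*. Each therefore persists, with its active Jordan structure, when both $A$ and $\Phi$ are perturbed. Some subspaces force minimizers to be nonisolated. For these we obtain (i)–(iii), quadratic growth away from the solution set, and persistence under perturbation of $A$, on a dense subset of the local minimizers. Theorem 6.1 shows that, under full-rank assumptions on $B$, $C$, and $CB$, nonisolated minimizers do not occur in output feedback with generic $A$. The real case needs its own treatment, since the complex form of (ii) fails for real data unless there is just one active eigenvalue and it is simple (Example 7.4).

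The analysis in [**6**] rests on Arnold's normal form [**2**] and the subgradient formulas of Burke and Overton [**8**]. Lewis [**13**] extended its sensitivity theory to partly smooth functions, again assuming nondegeneracy. Optimality has been verified for particular problems in [**7**] and [**12**], and subgradients at a derogatory matrix were studied in [**10**]. Generic nondegeneracy is well understood for convex problems [**1**], [**4**].

The closest nonconvex result is that of Drusvyatskiy, Ioffe, and Lewis [**9**]. Applied here, it gives finiteness of the critical set, strict complementarity, and second-order conditions for the tilted function $\alpha(A+\Phi(z))-c^Tz$, when the *pair* $(A,c)$ is generic. It gives no information at $c=0$, where finiteness can fail for every $A$ (Example 7.2). The tilt can be absorbed into $\Phi$, but that destroys structure such as the form $BKC$.

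In place of the tilt we use similarity invariance. The gradient of the optimal value function is a dual matrix $Z$. We show that this forces the value function to be constant along a large space of matrices commuting with $Z$, and we use those directions to rule out each kind of degeneracy. Along the way, Proposition 5.1 and Example 7.1 supply answers to Questions 4.2 and 5.5 of [**6**].

## 2. Dual Matrices and the Active Manifold

A *perturbation of the $j$th block* of $X$ is a linear map $D$ on $R(P_j)$, extended by zero on the other generalized eigenspaces. When $\mathbf F=\mathbf R$ we use two conventions. If $\lambda_j$ is real, we call $j$ a *real index* and use only real bases and real $D$. If $\lambda_j$ is not real, we tacitly replace $D$ by $D+\bar D$. This makes the conjugate change to the conjugate block and doubles $\langle Z,D\rangle$ for real $Z$. When $\mathbf F=\mathbf C$, no index is called real.

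Over $\mathbf C$, the next lemma follows from the description of regular subgradients in [**8**]. We give a proof for both fields. Its middle step is a theorem of Brickman and Fillmore [**5**].

**Lemma 2.1 (Smooth Minorants).** *Let $X\in\mathbf M$ be arbitrary. Suppose $v$ is smooth, $v\le\alpha$ near $X$, and $v(X)=\alpha(X)$. Then $Z=\nabla v(X)$ is a polynomial in $X$ and a dual matrix at $X$. Moreover $\theta_{j0}\ge0$ for all $j$, and $\operatorname{Re}\theta_{j1}\ge0$ whenever $N_j\ne0$.*

*Proof.* If a smooth curve leaves $X$ with velocity $D$, and $\alpha\le\alpha(X)$ along it, then $\langle Z,D\rangle\le0$. The curves $e^{tQ}Xe^{-tQ}$ give $[Z,X]=0$.

Let $V\subset\mathbf F^n$ be invariant under $X$, let $x\in V$, and let the row vector $w$ annihilate $V$. The spectrum of $X+txw$ is independent of $t\in\mathbf F$, so $wZx=0$. Thus $Z$ preserves every invariant subspace of $X$.

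Choose a vector $x$ whose annihilating polynomial is the minimal polynomial of $X$, and an invariant complement $V'$ of its cyclic subspace. Write $Zx=\phi(X)x$ and put $Z'=Z-\phi(X)$. Then $Z'$ vanishes on the cyclic subspace. For $y\in V'$ there is a polynomial $\psi$ with
$$Z'y=Z'(x+y)=\psi(X)(x+y).$$
Since $Z'y\in V'$, we get $\psi(X)x=0$, so $\psi(X)=0$ and $Z'y=0$. Hence $Z=\phi(X)$.

The directions $P_0DP_0$ give $ZP_0=0$. The directions $\pm iP_j$ show that $\theta_{j0}$ is real; for a real index this is automatic. The direction $-P_j$ gives $\theta_{j0}\ge0$. The inequality $v(X+tI)\le\alpha(X)+t$, for both signs of $t$, gives $\sum m_j\theta_{j0}=1$. Finally, place $-t<0$ in position $(2,1)$ of a nontrivial upper triangular Jordan block. The only new eigenvalues are $\lambda_j\pm i\sqrt t$, so $\operatorname{Re}\theta_{j1}\ge0$. □

For the rest of this section, $X$ has nonderogatory spectral abscissa. For $W$ near $X$, let $P_j(W)$ be the spectral projector for the cluster of eigenvalues near $\lambda_j$. Define the analytic functions

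$$\mu_j(W)=\frac{\operatorname{tr}(WP_j(W))}{m_j},\qquad s_{jq}(W)=\frac{\operatorname{tr}\big((W-\mu_j(W)I)^{q+1}P_j(W)\big)}{q+1}\quad(1\le q<m_j).$$

For $f$ holomorphic near the spectrum, the derivative of $\operatorname{tr}f(W)$ is $D\mapsto\operatorname{tr}(f'(W)D)$. Since $\operatorname{tr}N_j^q=0$ for $q\ge1$, it follows that

$$d\mu_j(X)D=m_j^{-1}\operatorname{tr}(P_jD),\qquad ds_{jq}(X)D=\operatorname{tr}(N_j^qD). \tag{2.2}$$

The matrices $N_j^q$, for $0\le q<m_j$, are linearly independent over $\mathbf C$. So $(\mu,s)$ is a submersion at $X$. In the real case its target is the real space of conjugation-symmetric tuples, and surjectivity follows by averaging a complex preimage with its conjugate.

By Newton's identities, the $j$th cluster is a single eigenvalue exactly when all its $s_{jq}$ vanish. That eigenvalue is nonderogatory for $W$ near $X$. Thus $\mathcal M$ is the analytic manifold

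$$s_{jq}=0\ \ \text{for all }j,q,\qquad \operatorname{Re}\mu_1=\dots=\operatorname{Re}\mu_p, \tag{2.3}$$

and $D\in T_{\mathcal M}(X)$ if and only if, for some real $\beta$ and all $j$,

$$\operatorname{tr}(N_j^qD)=0\quad(q\ge1),\qquad \operatorname{Re}\operatorname{tr}(P_jD)=m_j\beta. \tag{2.4}$$

Compare [**6**, Theorem 2.13]. In particular, the dual matrices at $X$ form a translate of $T_{\mathcal M}(X)^\perp$.

Let $\Theta$ be the affine space of their coefficient vectors. The Lagrangians for minimizing $\operatorname{Re}\mu_1$ subject to (2.3) are the functions

$$g_\theta=\sum_{j=1}^p\operatorname{Re}\Big(m_j\theta_{j0}\mu_j+\sum_{q\ge1}\theta_{jq}s_{jq}\Big),\qquad\theta\in\Theta .$$

Each is similarity invariant and agrees with $\alpha$ on $\mathcal M$. Its gradient at a point of $\mathcal M$ is the dual matrix there with coefficients $\theta$.

**Lemma 2.5 (Sharpness).** *If $\bar\theta\in\Theta$ satisfies the strict inequalities in Definition* 1.3(iii), *then there is $c>0$ such that*
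$$\alpha(W)\ge g_\theta(W)+c\operatorname{dist}(W,\mathcal M)$$
*for all $(W,\theta)\in\mathbf M\times\Theta$ near $(X,\bar\theta)$.*

*Proof.* Write the eigenvalues in the $j$th cluster as $\mu_j+x_l+iy_l$, with $x_l,y_l$ real. Put $\delta_j=\alpha(W)-\operatorname{Re}\mu_j$ and $\eta_j=\sum_ly_l^2$. Since $\sum_l x_l=0$ and $x_l\le\delta_j$, we have $\delta_j\geq0$ and $|x_l|\le m_j\delta_j$. As $W\to X$, therefore,
$$s_{j1}=-\tfrac12\eta_j+o(\delta_j),\qquad s_{jq}=o(\delta_j+\eta_j)\quad(q\ge2).$$
Set $\sigma=\sum_j(\delta_j+\eta_j)$, and note that $\eta_j=0$ if $m_j=1$. Uniformly for $\theta$ near $\bar\theta$,
$$\alpha(W)-g_\theta(W)=\sum_jm_j\theta_{j0}\delta_j+\tfrac12\sum_{m_j>1}(\operatorname{Re}\theta_{j1})\eta_j+o(\sigma)\ge c'\sigma$$
for some $c'>0$. The residuals in (2.3) are $O(\sigma)$, so $\operatorname{dist}(W,\mathcal M)=O(\sigma)$. □

## 3. Typical Minimizers

Fix the subspace $L$, and let $\pi:\mathbf M\to\mathbf M/L$ be the quotient map. We study all the problems (1.1) together through the set
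$$S=\{X\in\mathbf M:\ X\text{ is a local minimizer of }\alpha\text{ on }X+L\}.$$
The *Jordan type* of a matrix with real spectrum will mean its rank, together with the block sizes of its distinct eigenvalues taken in increasing order.

**Definition 3.1.** A point $X\in S$ is **typical** if it has an open neighborhood $\Omega\subset\mathbf M$ carrying an analytic function $v=\tilde v\circ\pi$ such that:

(a) $v\le\alpha$ on $\Omega$, with equality exactly on $\Sigma=S\cap\Omega$;

(b) $\Sigma$ is an analytic manifold of constant active Jordan structure, and $\pi|_\Sigma$ is a submersion;

(c) the map $\nabla v$ has a derivative of constant rank, and its values have real spectra and constant Jordan type.

Thus $v$ is the local optimal value function. The definition does not exclude derogatory eigenvalues.

We use three standard facts about semialgebraic maps.

- The domain has a finite partition into semialgebraic analytic manifolds on which the map is analytic, compatible with any finite family of semialgebraic subsets (see [**9**, Theorem 3.4]).
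- On such a manifold, the critical values form a semialgebraic set of positive codimension [**3**, Theorem 9.6.2].
- If the map is continuous, its target has a finite semialgebraic partition over each piece of which the map is topologically a product projection, compatibly with any given finite family of semialgebraic subsets. This is Hardt's theorem [**3**, Theorem 9.3.2].

**Proposition 3.2 (Density of Typical Points).** *For generic $A$, the typical points are open and dense in $S\cap(A+L)$, the function $\alpha$ takes finitely many values on this set, and every strict local minimizer is typical.*

*Proof.* For $X\in S$, let $\rho(X)>0$ be the supremum of the radii $r\le1$ for which $X$ minimizes $\alpha$ on the open $r$-ball about $X$ in $X+L$. By quantifier elimination, $S$, $\alpha$, and $\rho$ are semialgebraic. Partition $S$ into finitely many semialgebraic analytic manifolds $S_\nu$ on which $\alpha$ and $\rho$ are analytic and the active Jordan structure is constant.

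Over some dense open semialgebraic set $U\subset\mathbf M/L$, each $\pi|_{S_\nu}$ is a submersion and $\pi|_S$ is locally a product, compatibly with the partition. We work over $U$.

Every point of a fiber of $\pi|_{S_\nu}$ is a critical point of $\alpha$ on that fiber. So $\alpha$ is constant on each of the fiber's finitely many components. Near any $X\in S_\nu$ we can therefore write $\alpha|_{S_\nu}=v|_{S_\nu}$, with $v=\tilde v\circ\pi$ analytic and semialgebraic.

For $W\in\mathbf M$ close to $X$, there is $W'\in S_\nu$ close to $X$ with $\pi W'=\pi W$. By continuity of $\rho$ on $S_\nu$, we have $\|W-W'\|<\rho(W')$. Hence
$$\alpha(W)\ge\alpha(W')=v(W).$$
Any nearby point of equality belongs to $S$. By Lemma 2.1, the values of $\nabla v$ have real spectra.

At $X\in S_\nu$, the gradient $\nabla v(X)$ is the unique element of $L^\perp$ representing the derivative of $\alpha|_{S_\nu}$. It is thus a semialgebraic function on $S_\nu$, and the points near which (c) fails form a semialgebraic set. Condition (c) asks that a semialgebraic function of $\pi X$ with finitely many values be locally constant. So small pieces of the failure set have nowhere dense images under $\pi$. The whole image is meager and semialgebraic, and we delete its closure from $U$.

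A point over $U$ is now typical if some neighborhood of it in $S$ lies in a single $S_\nu$. Each fiber of $\pi|_S$ is partitioned into finitely many locally closed sets, whose relative interiors have dense union. By the local product structure, the points of this union are typical. Openness is clear from the definition.

Finally, $\alpha$ is continuous and takes finitely many values on the fiber. A strict local minimizer is therefore isolated in the fiber, and so is typical by density. □

From here until the end of Section 4, fix a typical point $X$ and put $Z=\nabla v(X)$. Then $Z\in L^\perp$, and $Z$ has the form given in Lemma 2.1. Its spectral projector for an eigenvalue $\tau\ne0$ is
$$\Pi_\tau=\sum_{j:\ \theta_{j0}=\tau}P_j .$$
Define the subspace
$$\mathcal N=\{D\in\mathbf M:\ [D,Z]=0,\ \ \langle\Pi_\tau,D\rangle=0\text{ for all }\tau\ne0\}.$$

The next lemma is the key step. It uses the classical fact that a gradient map of constant rank has affine fibers (see Hartman and Nirenberg [**11**]), whose short proof we include.

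**Lemma 3.3 (Flat Directions).** *For all small $D\in\mathcal N$,*
$$\nabla v(X+D)=Z\qquad\text{and}\qquad v(X+D)=\alpha(X).$$

*Proof.* Let $H(W)$ be the derivative of $\nabla v$ at $W$. It is self-adjoint for our pairing, so $\ker H(W)=R(H(W))^\perp$.

By the constant rank theorem, $\nabla v$ is locally a submersion onto a manifold $\mathcal Y$. At each point $W$ of the fiber over $Z$, the tangent space to the fiber is $\ker H(W)=T_{\mathcal Y}(Z)^\perp$. This space does not depend on $W$. Hence the fiber coincides near $X$ with $X+\ker H(X)$.

Now fix $E\in\mathbf M$ and put $Z(t)=\nabla v(X+tE)$. Because the Jordan type is constant, each eigenvalue $\tau$ of $Z$ continues as a single real eigenvalue $\tau(t)$, with smooth projector $\Pi_\tau(t)$. A zero eigenvalue stays zero. The smooth curve
$$Z(t)-\sum_{\tau\neq0}(\tau(t)-\tau)\Pi_\tau(t)$$
therefore lies in the similarity orbit of $Z$. Differentiating gives
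$$H(X)E=[Q,Z]+\sum_{\tau\ne0}\tau'(0)\Pi_\tau$$
for some $Q\in\mathbf M$. Every $D\in\mathcal N$ annihilates the right side. So $\mathcal N\subset\ker H(X)$, which proves the first equation.

Integrating gives $v(X+D)=\alpha(X)+\langle Z,D\rangle$. The matrix $Z-\sum\tau\Pi_\tau$ is nilpotent and commutes with $D$, so its product with $D$ has trace zero. Thus $\langle Z,D\rangle=\sum\tau\langle\Pi_\tau,D\rangle=0$. □

Combining this with Definition 3.1(a) and (b) gives the following consequence.

**Corollary 3.4 (Rigidity).** *If $D\in\mathcal N$ is small and $\alpha(X+D)=\alpha(X)$, then $X+D\in\Sigma$. In particular, $X+D$ has the same active Jordan structure as $X$, and the same matrix $Z$ satisfies the conclusions of Lemma* 2.1 *at $X+D$.*

Note that a perturbation $D$ of the $j$th block that commutes with $Z$ belongs to $\mathcal N$ if either $\operatorname{tr}D=0$ or $\theta_{j0}=0$.

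## 4. Nondegeneracy

We begin with the signs of the multipliers.

**Theorem 4.1 (Strict Complementarity).** *At a typical point, $\theta_{j0}>0$ for all $j$, and $\operatorname{Re}\theta_{j1}>0$ whenever $N_j\neq0$.*

*Proof.* **Step 1: $\theta_{j0}>0$.** If $\theta_{j0}=0$, then $-tP_j\in\mathcal N$. For small $t>0$ this perturbation makes $\lambda_j$ inactive. It leaves $\alpha$ unchanged, because some other active eigenvalue has a positive coefficient and is not moved. This contradicts Corollary 3.4.

**Step 2: $\theta_{j1}\ne0$ if $N_j\ne0$.** Suppose instead that $\theta_{j1}=0$. Let $V$ be the subspace of a Jordan block of $\lambda_j$ of size $a\ge2$, and put
$$J=N_j|_V,\qquad Y=(Z-\theta_{j0}I)|_V .$$
Then $Y=J^ku(J)$, where $2\le k\le a$ and $u$ is a polynomial with $u(0)\ne0$. (If $Y=0$, take $k=a$ and $u=1$.) Extend maps on $V$ by zero on the other Jordan blocks. Every traceless map on $V$ commuting with $Y$ then gives an element of $\mathcal N$.

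Choose a cyclic vector $e$ for $J$, and put $e_\nu=J^\nu e$ for $0\le\nu<k$. The vectors $Y^le_\nu$ with $\nu+kl<a$ form a basis of $V$, and the remaining $Y^le_\nu$ vanish. This basis consists of $k$ Jordan chains for $Y$, of lengths $\lceil(a-\nu)/k\rceil$. The lengths are nonincreasing and take at most two values. So two consecutive chains have equal length, unless $k=2$ and $a$ is odd.

*Case A: chains $\nu$ and $\nu+1$ have equal length.* Let $D$ send $Y^le_{\nu+1}$ to $Y^le_\nu$ for every $l$, and vanish on the other chains. Then $D$ is traceless and commutes with $Y$.

The map $J-tD$ also commutes with $Y$. On $V/YV$, which has basis $e_0,\dots,e_{k-1}$, its characteristic polynomial is $\zeta^{k-2}(\zeta^2+t)$. Each $Y^lV/Y^{l+1}V$ is a quotient of $V/YV$, compatibly with this map. Hence for $t>0$ the spectrum of $J-tD$ lies in $\{0,\pm i\sqrt t\}$ and contains $\pm i\sqrt t$. The perturbation $-tD$ splits $\lambda_j$ without changing $\alpha$, contradicting Corollary 3.4.

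*Case B: $k=2$ and $a=2r+1$, with $r\ge1$.* Let $D$ act as the scalar $r$ on the chain of length $r+1$, and as $-(r+1)$ on the chain of length $r$. Then $D$ commutes with $Y$, and
$$\operatorname{tr}D=0,\qquad \operatorname{tr}D^2=-\operatorname{tr}D^3=r(r+1)a .$$
Since $D$ preserves each $J^qV$, the matrix $J_t=J+tD$ has the same eigenvalues as $tD$. If $j$ is not a real index, a small imaginary $t$ contradicts Corollary 3.4.

Suppose then that $j$ is a real index, and let $t$ be small and real. The map $W\mapsto(\operatorname{tr}W,\dots,\operatorname{tr}W^a)$ is a submersion at $J$. Its value at $J_t$ is $O(t^2)$. So there is a real map $E_t=O(t^2)$ on $V$ for which $J_t+E_t$ is nilpotent. In particular $\operatorname{tr}E_t=0$. By Lemma 3.3 and Taylor expansion at $X+tD$,
$$\alpha(X)=\alpha(X+tD+E_t)\ge v(X+tD+E_t)=\alpha(X)+\operatorname{tr}(YE_t)+O(t^4). \tag{4.2}$$

We now compute $\operatorname{tr}(YE_t)$. The matrix $J_t$ is nonderogatory and commutes with $Y$. Hence $Y=\psi_t(J_t)$ for a unique polynomial $\psi_t$ of degree less than $a$, whose coefficients are smooth in $t$. As $Y$ is nilpotent, $\psi_t$ vanishes at both eigenvalues of $J_t$. Polynomial division gives
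$$\psi_t(\zeta)=(\zeta-rt)\big(\zeta+(r+1)t\big)\big(u(0)+O(|t|+|\zeta|)\big).$$
Let $\Psi_t$ be the primitive of $\psi_t$ vanishing at zero. Summing over the eigenvalues of $J_t$,
$$\operatorname{tr}\Psi_t(J_t)=u(0)t^3\big(\tfrac13\operatorname{tr}D^3+\tfrac12\operatorname{tr}D^2\big)+O(t^4)=\tfrac16r(r+1)a\,u(0)t^3+O(t^4).$$
Since $J_t+E_t$ is nilpotent, we also have
$$0=\operatorname{tr}\Psi_t(J_t+E_t)=\operatorname{tr}\Psi_t(J_t)+\operatorname{tr}(YE_t)+O(t^4).$$
Therefore
$$\operatorname{tr}(YE_t)=-\tfrac16r(r+1)a\,u(0)t^3+O(t^4).$$
For one sign of $t$ this contradicts (4.2).

**Step 3: $\operatorname{Re}\theta_{j1}>0$ if $N_j\ne0$.** By Lemma 2.1 and Step 2, we need only exclude a nonzero imaginary $\theta_{j1}$. In that case $j$ is not a real index. The perturbation $itN_j$, for real $t$, lies in $\mathcal N$ and preserves the spectrum. At the perturbed matrix, the corresponding coefficient of $Z$ is $\theta_{j1}/(1+it)$. Its real part is negative for one sign of $t$, contradicting Corollary 3.4. □

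**Theorem 4.3 (Single Jordan Blocks).** *A typical point has nonderogatory spectral abscissa.*

*Proof.* Suppose $\lambda_j$ has two Jordan blocks, on subspaces $V_1$ and $V_2$. Let $D=xw$, where $x$ is an eigenvector in $V_1$ and $w$ is a left eigenvector that vanishes on every block except $V_2$. Then $N_jD=DN_j=0$ and $D^2=0$. Thus $D\in\mathcal N$, and $X+tD$ has the same spectrum as $X$.

If $N_j=0$, this perturbation changes the Jordan structure, contradicting Corollary 3.4. Otherwise fix a small $t\ne0$. The same corollary gives a polynomial $\phi$ such that, on $R(P_j)$,
$$Z=\phi(X+tD)=\phi(X)+t\phi'(\lambda_j)D .$$
Both $Z$ and $\phi(X)$ preserve $V_2$, while $D$ does not. Hence $\phi'(\lambda_j)=0$ and $Z=\phi(X)$ on $R(P_j)$. But then $\theta_{j1}=\phi'(\lambda_j)=0$, contradicting Theorem 4.1. □

The active manifold $\mathcal M$ at $X$ is now defined, and it contains $\Sigma$ locally. Since $\pi|_\Sigma$ is a submersion,

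$$T_\Sigma(X)+L=\mathbf M. \tag{4.4}$$

So every typical point satisfies conditions (i)–(iii) of Definition 1.3. It remains to study second-order behavior.

**Theorem 4.5 (Quadratic Growth).** *At a typical point $X$ there is $c>0$ such that*
$$\alpha(W)\ge v(W)+c\operatorname{dist}(W,\Sigma)^2$$
*for all $W\in\mathbf M$ near $X$.*

*Proof.* Put $h=g_\theta-v$, where $\theta$ is the coefficient vector of $Z$. Then $\nabla h(X)=0$. On $\mathcal M$ we have $h=\alpha-v\ge0$, with equality on $\Sigma$. So $\nabla^2h(X)$ restricts to a positive semidefinite form on $T_{\mathcal M}(X)$ whose kernel contains $T_\Sigma(X)$.

We claim that the kernel equals $T_\Sigma(X)$. By (4.4), it suffices to consider a kernel element $D\in L$. For such $D$ we have $\nabla^2v(X)(D,\cdot)=0$. Similarity invariance gives $\nabla g_\theta(e^{tQ}Xe^{-tQ})=e^{tQ}Ze^{-tQ}$. Since $[Q,X]\in T_{\mathcal M}(X)$, we obtain
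$$0=\nabla^2h(X)(D,[Q,X])=\langle[Q,Z],D\rangle=\langle Q,[Z,D]\rangle$$
for all $Q\in\mathbf M$. Hence $[Z,D]=0$. Moreover, the number $\beta$ in (2.4) equals $\langle Z,D\rangle$, which is zero.

Let $D_0=\sum_{j=0}^pP_jDP_j$. The diagonal blocks of $X$ have disjoint spectra, so $Q\mapsto[Q,X]$ is invertible on the matrices with zero diagonal blocks. Let $Q$ be the unique such matrix with $[Q,X]=D-D_0$. Both $D_0$ and $Q$ are real if $\mathbf F=\mathbf R$.

The matrix $D_0$ commutes with $Z$. So does $Q$, because $[Q,Z]$ has zero diagonal blocks and
$$[[Q,Z],X]=[[Q,X],Z]=0 .$$

Fix $j\ge1$. By Theorem 4.1, $N_j$ is a polynomial in $Z$ on $R(P_j)$. Thus $P_jDP_j$ commutes with the nonderogatory block $N_j$, and is a polynomial in it. Its only eigenvalue on $R(P_j)$ is $\operatorname{tr}(P_jD)/m_j$, which has real part $\beta=0$. Consequently, for small real $t$, the curve
$$X(t)=e^{tQ}(X+tD_0)e^{-tQ}$$
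has constant spectral abscissa.

This curve commutes with $Z$. Since $Q$ commutes with each $\Pi_\tau$, we also have $\langle\Pi_\tau,X(t)-X\rangle=t\langle\Pi_\tau,D_0\rangle=0$. So $X(t)-X\in\mathcal N$, and Corollary 3.4 gives $X(t)\in\Sigma$. Therefore $D=X'(0)\in T_\Sigma(X)$, proving the claim.

Taylor's theorem, in coordinates on $\mathcal M$ adapted to $\Sigma$, now gives $h\ge c_1\operatorname{dist}(\cdot,\Sigma)^2$ on $\mathcal M$ near $X$, with $c_1>0$. For general $W$ near $X$, let $W'$ be a nearest point of $\mathcal M$. Lemma 2.5 and $\nabla h(X)=0$ give, for some $c_2>0$,
$$\alpha(W)-v(W)\ge h(W)+2c_2\|W-W'\|\ge c_1\operatorname{dist}(W',\Sigma)^2+c_2\|W-W'\| .$$
The result follows from the triangle inequality. □

## 5. Perturbation

We need a persistence statement over both fields. For $\mathbf F=\mathbf C$, the following result without its growth inequality is essentially [**6**, Theorem 4.1], and the first half of the proof follows that paper.

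**Proposition 5.1 (Persistence).** *Let $\bar X$ be a nondegenerate critical point for the data $(\bar A,\bar\Phi)$, with $\bar\Phi$ injective. There are a neighborhood $\Omega$ of $\bar X$, a constant $c>0$, and an analytic map $X(A,\Phi)$ defined near $(\bar A,\bar\Phi)$, with $X(\bar A,\bar\Phi)=\bar X$, having the following properties. The matrix $X=X(A,\Phi)$ is a nondegenerate critical point for $(A,\Phi)$, it has the active Jordan structure of $\bar X$, and*
$$\alpha(W)\ge\alpha(X)+c\|W-X\|^2\qquad\text{for all }W\in\Omega\cap(A+R(\Phi)).$$

*Proof.* Consider minimizing $\operatorname{Re}\mu_1(A+\Phi(z))$ subject to (2.3), omitting in the real case the equations made redundant by conjugation. At the reference point, (ii) says that the constraint gradients are independent, and (iii) supplies a multiplier $\bar\theta$. Condition (iv) and injectivity say that the Hessian of the Lagrangian is positive definite on the tangent space to the constraints.

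The Lagrange equations therefore have an invertible Jacobian. The implicit function theorem gives an analytic solution $(z,\theta)(A,\Phi)$, and we put $X=A+\Phi(z)\in\mathcal M$. Independence, definiteness, and the strict inequalities in (iii) persist by continuity. So $X$ is nondegenerate. The manifolds $\mathcal M\cap(A+R(\Phi))$ have charts depending analytically on the data, so Taylor's theorem gives the growth inequality on them, with a uniform constant and neighborhood.

Now take $W\in A+R(\Phi)$ near $\bar X$. By transversality, there is $W'\in\mathcal M\cap(A+R(\Phi))$ with $\|W-W'\|=O(\operatorname{dist}(W,\mathcal M))$, uniformly in the data. The derivative of $g_\theta$ along $R(\Phi)$ tends to zero as $(W,A,\Phi)\to(\bar X,\bar A,\bar\Phi)$. Lemma 2.5 thus gives a uniform $c'>0$ with
$$\alpha(W)\ge g_\theta(W')+c'\|W-W'\|=\alpha(W')+c'\|W-W'\| .$$
Together with the inequality at $W'$, this completes the proof. □

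We can now state the main theorem.

**Theorem 5.2 (Generic Persistence of Active Jordan Structure).** *Let $\mathbf F$ be $\mathbf R$ or $\mathbf C$. Let $\bar\Phi$ be any injective real-linear map into $\mathbf M$, with range $L$. For generic $\bar A\in\mathbf M$, the problem $\inf_{\bar A+L}\alpha$ has the following properties.*

(a) *Its strict local minimizers are exactly its nondegenerate critical points, and they are finite in number. Each persists under all small perturbations of $(\bar A,\bar\Phi)$ as a strict local minimizer with the same active Jordan structure, depending analytically on the data.*

(b) *Conditions* (i)–(iii) *of Definition* 1.3 *hold on a relatively open dense subset of the set of all local minimizers. Through each point $\bar X$ of this subset passes an analytic manifold $\Sigma\subset\mathcal M$, transversal to $L$, with the following property. For $A$ near $\bar A$, the local minimizers on $A+L$ in a fixed neighborhood of $\bar X$ form the nonempty manifold $\Sigma\cap(A+L)$. They have the active Jordan structure of $\bar X$ and a common value $\gamma(A)$, analytic in $A$. For some $c>0$ independent of $A$,*
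$$\alpha(W)\ge\gamma(A)+c\operatorname{dist}\big(W,\Sigma\cap(A+L)\big)^2\qquad\text{for }W\in A+L\text{ near }\bar X .$$

(c) *If the infimum is attained, it is attained at a matrix with nonderogatory spectral abscissa.*

*Proof.* Choose $\bar A$ as in Proposition 3.2. For (b), take the set of typical points and put $\gamma(A)=\tilde v(\pi A)$. Conditions (i)–(iii) follow from Theorems 4.1 and 4.3 and equation (4.4). The description of the nearby minimizers follows from Definition 3.1. By transversality,
$$\operatorname{dist}\big(W,\Sigma\cap(W+L)\big)=O(\operatorname{dist}(W,\Sigma))$$
near $\bar X$, so Theorem 4.5 gives the inequality.

For (a), a strict local minimizer $\bar X$ is typical and is isolated in $\Sigma\cap(\bar A+L)$. The inequality in (b) then gives condition (iv). The converse and the persistence follow from Proposition 5.1. Finiteness holds because a semialgebraic set has finitely many isolated points.

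For (c), a global minimizer is a limit of typical points of $\bar A+L$. There are only finitely many locally minimal values, so these points are eventually global minimizers. □

## 6. Output Feedback

For static output feedback, the word "strict" can be dropped from Theorem 5.2(a) under an explicit rank condition.

**Theorem 6.1 (Generic Plants).** *Fix nonzero matrices $B$ and $C$ over $\mathbf F$, with $B$ injective, $C$ surjective, and $CB$ of full rank. For generic $A\in\mathbf M$, the function*
$$K\mapsto\alpha(A+BKC),$$
*where $K$ has entries in $\mathbf F$, has finitely many local minimizers, possibly none. All give nondegenerate critical points, and so persist as in Proposition* 5.1. *Their values are distinct. In particular, there is at most one optimal gain.*

*Proof.* Transposing the problem if necessary, assume that $CB$ is injective. Let $L$ be the space of matrices $BKC$. Choose $A$ as in Proposition 3.2, and also so that $C$ annihilates no complex eigenvector of $A$. This observability condition is generic because $C\neq0$.

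Let $X\in A+L$ be typical, with dual matrix $Z$. The condition $Z\in L^\perp$ says that $CZB=0$. Since $\nabla v$ is constant along $L$, Lemma 2.1 shows that every point of $\Sigma\cap(A+L)$ commutes with $Z$.

We claim that no nonzero element of $L$ commutes with $Z$. Suppose $BKCZ=ZBKC$ with $K\ne0$. Multiplying on the left by $C$ gives $CBKCZ=0$, so $KCZ=0$. Then $ZBKC=0$, and so $ZBK=0$. Thus $Zb=0$ for some nonzero $b\in R(B)$. Since every $\theta_{j0}$ is positive, $b\in R(P_0)$.

For any row vector $w$, the matrix $E=bwC$ lies in $L$ and has range in $R(P_0)$. So $X+tE$ preserves $R(P_0)$ and induces the same map as $X$ on the quotient. For small $t$ it follows that
$$\alpha(X+tE)=\alpha(X)=v(X+tE).$$
Hence $X+tE\in\Sigma$, and $E$ commutes with $Z$. This gives $bwCZ=ZE=0$ for all $w$, so $CZ=0$.

An eigenvector $x$ of $X$ for $\lambda_1$ satisfies $Zx=\theta_{10}x$. Therefore $Cx=0$, and $Ax=Xx=\lambda_1x$. This contradicts observability and proves the claim.

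By the claim, each typical point is isolated in $S\cap(A+L)$, so there are finitely many. As they are dense, every local minimizer is typical and strict. Theorem 5.2(a) now applies.

After removing a further semialgebraic set of positive codimension, we may assume that the number of local minimizers is locally constant in $A$. By Proposition 5.1 they are then given locally by analytic functions $X_\nu(A)$. The gradient of the value $\alpha(X_\nu(A))$ is the dual matrix $Z_\nu$. If $Z_\nu=Z_{\nu'}$, then $X_\nu-X_{\nu'}\in L$ commutes with $Z_\nu$, so $\nu=\nu'$ by the claim. Two different branches can therefore have equal values only on a hypersurface. The set of $A$ where this happens is semialgebraic, and we remove its closure. □

Minimizers are also isolated when the parametrization itself is generic. The finiteness argument below is a dimension count of the kind used in [**9**].

**Corollary 6.2 (Generic Parametrizations).** *Fix the number $d\le\dim\mathbf M$ of real parameters. For generic $(A,\Phi)$, every local minimizer of* (1.1) *is a nondegenerate critical point.*

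*Proof.* Let $\Gamma$ be the semialgebraic set of pairs $(X,Z)$ in which $X$ has nonderogatory spectral abscissa and $Z$ is a dual matrix at $X$. The dual matrices form a translate of $T_{\mathcal M}(X)^\perp$, so $\dim\Gamma=\dim\mathbf M$.

Since $Z\ne0$, the requirement $Z\perp R(\Phi)$ imposes $d$ independent linear conditions on $\Phi$. The quadruples $(X,Z,\Phi,z)$ satisfying it, with $(X,Z)\in\Gamma$ and $z\in\mathbf R^d$, thus form a set of the same dimension as the space of data $(A,\Phi)$. The map to $(X-\Phi(z),\Phi)$ therefore has generically finite fibers. So generic data admit only finitely many typical points.

By Proposition 3.2 and Theorem 5.2, the conclusion holds, for almost every $\Phi$, at almost every $A$. The set where it fails is semialgebraic, and it has measure zero by Fubini's theorem. Hence it has positive codimension. □

## 7. Examples

The first three examples show that the main qualifications in Theorems 5.2 and 6.1 cannot be dropped.

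**Example 7.1 (Necessity of Genericity).** Let $A+L$ consist of the 4-by-4 matrices
$$X(W)=\begin{bmatrix}W&W\\ W^*&-I\end{bmatrix},\qquad W\in\mathbf F^{2\times2},\quad\operatorname{tr}W=0 .$$
For small $W$, the invariant subspace of the two eigenvalues near zero is the graph of a matrix $G=O(\|W\|)$ satisfying
$$W^*-G=G(W+WG).$$
Thus $G=W^*+O(\|W\|^2)$. The two eigenvalues have sum
$$\operatorname{tr}(W+WG)=\|W\|^2+O(\|W\|^3).$$
So $\alpha(X(W))\ge\|W\|^2/3$ for small $W$, and $X(0)$ is a strict local minimizer with derogatory spectral abscissa.

The matrices near $X(0)$ with the same active Jordan structure form a manifold. Its tangent space at $X(0)$ consists of the matrices whose leading 2-by-2 block is scalar, so $L$ is transversal to it. This is the kind of example requested in [**6**, Question 5.5].

**Example 7.2 (Necessity of a Dense Subset).** Let $L$ be the space of traceless matrices, with $n\ge2$. On $A+L$ we have $\alpha\ge n^{-1}\operatorname{Re}\operatorname{tr}A$, with equality at $n^{-1}(\operatorname{tr}A)I+N$ for every nilpotent $N$. Thus every $A$ admits infinitely many global minimizers, including a derogatory one. Theorem 5.2(b) cannot be extended to all local minimizers.

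**Example 7.3 (Necessity of a Rank Condition).** Over $\mathbf R$, take $n=2$, $B=(1,0)^T$, and $C=(0,1)$, so that $CB=0$. Feedback changes only the $(1,2)$ entry. Whenever $a_{21}\ne0$, a half-line of gains makes the discriminant of the characteristic polynomial nonpositive. All these gains attain the minimal value $\frac12\operatorname{tr}A$.

Our last example illustrates the real theory.

**Example 7.4 (Critical Damping).** Over $\mathbf R$, take
$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=C^T=\begin{bmatrix}1\\0\end{bmatrix}.$$
At the gain $K=-2$, the closed-loop matrix is $X=-I+N$, where
$$N=\begin{bmatrix}-1&1\\-1&1\end{bmatrix}$$
is nilpotent. By (2.4), $T_{\mathcal M}(X)$ is the hyperplane $\operatorname{tr}(ND)=0$. This is complementary to $L$, so (ii) holds and (iv) is trivial. The dual matrix $Z=\frac12I+\frac12N$ satisfies $CZB=0$, so (iii) holds. By Proposition 5.1, every nearby real plant has a strict local minimizer with a double real eigenvalue in a single Jordan block.

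Regarded inside the complex matrices, the same one-parameter family violates (ii), because $iN$ annihilates both $L$ and the tangent space (2.4). The same obstruction arises for any real data satisfying (i). One uses $iN_j$ at a multiple real active eigenvalue, and $P_j-\bar P_j$ at a nonreal one.

Our proofs use the fact that the boundary of the stability region is a line. Discrete-time systems lead to the following problem.

**Question 7.5.** Does Theorem 5.2 have an analogue for the spectral radius?
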